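# Necessary and sufficient conditions for global, internally stable, velocity-free disturbance rejection in robot manipulators with uncertain inertia

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which constant and sinusoidal disturbances a frictionless, fully actuated manipulator with at least two joints can reject globally from position measurements alone. Gravity is known. The inertia matrix is known up to an arbitrarily small uniform error, with no bound on the derivative of that error. The controller may be any smooth, time-invariant, finite-dimensional system that makes the undisturbed nominal loop globally asymptotically and locally exponentially stable. Such a regulator exists if and only if the disturbance field is conservative, has no constant mode, and is observable at the set point. Moreover, every such regulator, started at rest, is passive and reproduces the linear internal model of Wu, Jayawardhana and Xu exactly. Under the same inertia uncertainty, no smooth, time-invariant, finite-dimensional position feedback with an exponentially stable periodic steady state globally rejects a sinusoidal torque of uncertain frequency.

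## 1. Introduction

Energy-based controllers regulate a manipulator without using its inertia matrix. This is true of the PD law of Takegaki and Arimoto (1981), and it remains true when the velocity is replaced by a filtered position (Berghuis and Nijmeijer, 1993; Kelly, 1993). Sinusoidal disturbances of known frequencies can be handled by adding a lossless internal model (Jayawardhana and Weiss, 2008). Wu, Jayawardhana and Xu (2025) combined these ideas in a velocity-free regulator that rejects joint torques and end-effector forces. It uses two internal models, driven by the joint position and by the task-space error, and it works for all positive gains and all inertia matrices.

That design has several restrictions. Constant disturbances are excluded, and the frequencies must be known; the authors leave uncertain exosystems as an open problem. The velocity can also be eliminated only because the force enters through the Jacobian of a map. A force that turns with the tool does not enter in this way, nor, in general, does a moment applied to a spatial arm. Other global designs use more information: the exact inertia (Astolfi et al., 2010), a bound on the Coriolis matrix (Zhang et al., 2000), or the velocity (Lu et al., 2019; He and Huang, 2026). It is therefore natural to ask whether the restrictions belong to the method or to the problem.

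Existing necessity results do not answer this question. The internal model principle (Francis and Wonham, 1976; Isidori and Byrnes, 1990; Sontag, 2003) requires a regulator to generate the steady-state input. In our problem that input is a sum of sinusoids, however the disturbance depends on the configuration. Converse passivity and negative imaginary theorems (Colgate and Hogan, 1988; Stramigioli, 2015; Khong and van der Schaft, 2018; Khong et al., 2023) test a system against a whole class of dynamic environments. Here only the inertia of one arm varies, and only slightly. Zhao et al. (2026) construct manipulator models on which classical PID control fails to regulate globally, which concerns one controller structure.

We show that the restrictions belong to the problem. We consider frictionless arms with at least two joints and known gravity. The inertia error is uniformly small, but its derivative has no known bound. For smooth, time-invariant, finite-dimensional position feedback we prove the following.

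1. An internally stable global regulator, in the sense of Problem 2.1, exists exactly when the disturbance is conservative, has no constant mode and is observable at the set point. The design of Wu et al. (2025), with a joint-space spring, then works for every inertia (Theorem 4.3).
2. Along motions from rest, every such regulator is passive, and a fixed function of its state satisfies the equation of their internal model (Theorems 4.1 and 4.2).
3. If the periodic steady state is required to be exponentially stable, their open problem has a negative answer in this setting, already for one frequency in an arbitrarily short interval (Theorem 4.4).

The sufficiency proofs are adaptations of theirs, and the contribution is necessity. We first show that a motion along a frictionless rail is a free motion for a nearby inertia. We then corrugate the rail, in the spirit of Nash (1954) and Kuiper (1955), so that a fast arm appears to the controller to follow any prescribed slow path. That non-conservative forces can excite oscillations is classical (Bolotin, 1963). The point here is that no controller of the stated class can prevent it.

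Section 2 states the problem and introduces guided motions. Section 3 treats full-state feedback, and Section 4 contains the main results. Examples and conclusions follow in Sections 5 and 6.

*Notation:* Smooth means $C^\infty$, $\|\cdot\|$ is the Euclidean norm, and $^{\mathsf T}$ denotes transposition. For $0<\alpha<1$,
$$\|\Delta\|_\alpha=\sup_q\|\Delta(q)\|+\sup_{q\ne q'}\frac{\|\Delta(q)-\Delta(q')\|}{\|q-q'\|^\alpha}.$$

## 2. Preliminaries

### 2.1. Models of the manipulator and the disturbance

Consider a manipulator with $n\ge2$ joints, kinematics $x=f(q)$, Jacobian $J=\partial f/\partial q$, and dynamics
$$H(q)\ddot q+C(q,\dot q)\dot q+g(q)=u+d,\qquad q\in\mathbb R^n. \tag{1}$$
The gravity torque $g$ is smooth and known. An *inertia matrix* is any smooth, symmetric, positive definite $H$, and $C$ is formed from its Christoffel symbols. The first two terms of (1) thus equal
$$\mathcal E_H[q]=\frac{d}{dt}\big(H(q)\dot q\big)-\tfrac12\nabla_q\big(\dot q^{\mathsf T}H(q)\dot q\big).$$
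This expression is linear in $H$, transforms as a covector under changes of coordinates, and satisfies
$$\frac{d}{dt}\,\tfrac12\dot q^{\mathsf T}H(q)\dot q=\dot q^{\mathsf T}\mathcal E_H[q]. \tag{2}$$
We write $\xi=\dot q$. The disturbance is
$$\dot w=Sw,\qquad d=\Phi(q)w,\qquad w\in\mathbb R^p, \tag{3}$$
with $\Phi$ smooth and $w(0)$ unknown.

**Assumption 2.1.** $S$ is skew-symmetric, and $\Phi(q)e^{St}w=0$ for all $q$ and $t$ implies $w=0$.

Any diagonalizable $S$ with imaginary spectrum is skew-symmetric in a suitable basis. The second condition only discards modes that never act on the arm. Zero and repeated eigenvalues are allowed.

### 2.2. Problem formulation

Choose a configuration $q_d$ with $f(q_d)=x_d$, and shift coordinates so that $q_d=0$. Fix a nominal inertia matrix $H_0$, an exponent $\alpha\in(0,1)$ and a tolerance $\delta>0$. Let
$$\mathcal H=\{\text{inertia matrices }H_0+\Delta:\ \Delta\text{ has compact support and }\|\Delta\|_\alpha\le\delta\}. \tag{4}$$
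A condition that is necessary for $\mathcal H$ is necessary for every larger class, such as a uniform neighbourhood of $H_0$ or the class of all inertia matrices.

A *velocity-free controller* is a smooth system of any finite order $\nu$,
$$\dot z=F(z,q),\qquad u=g(q)+G(z,q),\qquad z\in\mathbb R^\nu. \tag{5}$$
It may use $e=f(q)-x_d$, which is a function of $q$. In a *full-state controller*, $F$ and $G$ may also depend on $\xi$.

**Problem 2.1.** Find a full-state controller (**Q1**), or a velocity-free controller (**Q2**), with the following properties.

- **R1** (internal stability). For $H=H_0$ and $w=0$, the point $(q,\xi,z)=0$ is a globally asymptotically and locally exponentially stable equilibrium.
- **R2** (global regulation). For every $H\in\mathcal H$, every closed-loop solution exists for all $t\ge0$ and satisfies $(q(t),\xi(t))\to0$.

The answer involves three conditions.

- **C1.** $\Phi^{\mathsf T}=\partial\psi/\partial q$ for a smooth $\psi:\mathbb R^n\to\mathbb R^p$, normalized by $\psi(0)=0$.
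- **C2.** $S$ is nonsingular.
- **C3.** The pair $(S,\Phi(0))$ is observable.

### 2.3. Guided motions

For a periodic disturbance, the velocity-free closed loop has the form
$$\mathcal E_H[q]=a(t,z,q),\qquad \dot z=F(t,z,q). \tag{6}$$
We take $a$ and $F$ smooth on $\mathbb R\times Z\times Q$, with a common period in $t$. Here $Z\subset\mathbb R^\nu$ is an open neighbourhood of $0$, and $Q$ is $\mathbb R^n$ or an open ball centred at $0$. We call (6) *oscillation-free* if it has no periodic solution with nonconstant $q$ for any $H\in\mathcal H$. This property follows from R2.

A *rail* is a smooth closed curve with nowhere vanishing velocity that passes through each point at most twice, with linearly independent velocities at each double point.

Let $M$ be an inertia matrix and $T$ a common period of $a$ and $F$. A *guided cycle* of $(M,a,F)$ is a smooth $T$-periodic pair $(q,z)$ such that $q:\mathbb R/T\mathbb Z\to Q$ is a rail and
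$$\frac{d}{dt}\,\tfrac12\dot q^{\mathsf T}M(q)\dot q=a(t,z,q)^{\mathsf T}\dot q,\qquad \dot z=F(t,z,q). \tag{7}$$
This describes an arm constrained to a frictionless track.

**Proposition 2.1.** *Every guided cycle of $(H_0,a,F)$ solves (6) for some $H\in\mathcal H$. Hence an oscillation-free system has no such cycle.*

*Proof.* Along the cycle put $R(t)=\mathcal E_{H_0}[q]-a$. By (2) and (7), $R^{\mathsf T}\dot q=0$. We need a small $\Delta$ with $\mathcal E_\Delta[q]=-R$.

Near each point $q(t_0)$ there are coordinates $y$ with two properties. For $t$ near $t_0$ the motion is $y=(t-t_0,0,\dots,0)$. Any other part of the rail in the chart lies in $\{y_1=0\}$. At a double point $q(t_0)=q(t_0')$, such coordinates are given by
$$y\mapsto q(t_0+y_1)+q(t_0'+y_2)-q(t_0)+\sum_{j\ge3}y_jv_j,$$
where the $v_j$ complete the two velocities to a basis.

By linearity in $\Delta$ and a finite partition of unity in $t$, we may assume that $R$ is supported in the time interval of one chart. Regard its components $R_j$ in that chart as functions of $y_1$. Then $R_1=0$. Let $\beta$ be a smooth, compactly supported function on $\mathbb R^{n-1}$ that equals one near $0$. Define $\Delta$ by the kinetic energy
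$$m(y)\,\dot y_1^2,\qquad m(y)=\beta(y_2/\varepsilon,\dots,y_n/\varepsilon)\sum_{j\ge2}R_j(y_1)\,y_j .$$
Its Euler–Lagrange expression is
$$\frac{d}{dt}(2m\dot y_1)\,(1,0,\dots,0)^{\mathsf T}-\dot y_1^2\,\nabla m .$$
On the first strand $m=0$, $\dot y_1=1$ and $\nabla m=R$, so the expression equals $-R$. On the other strand $\dot y_1\equiv0$, so it vanishes.

As $\varepsilon\to0$, the support of $\Delta$ stays in a fixed compact set, $\Delta=O(\varepsilon)$, and $\partial\Delta/\partial q=O(1)$. Thus $\|\Delta\|_\alpha=O(\varepsilon^{1-\alpha})$, and $H_0+\Delta\in\mathcal H$ for small $\varepsilon$. ∎

## 3. Full-state feedback control

When the velocity is measured, C1 is not needed. The following is the argument of Wu et al. (2025, Proposition 3.1) for a general field $\Phi$.

**Proposition 3.1.** *Under Assumption 2.1, C2 and C3, the controller*
$$\dot\eta=S\eta+\Phi(q)^{\mathsf T}\xi,\qquad u=g(q)-k_pq-k_d\xi-\Phi(q)\eta, \tag{8}$$
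*with any $k_p,k_d>0$, achieves R1 and R2 for all inertia matrices.*

*Proof.* With $\bar\eta=\eta-w$, the closed loop is the autonomous system
$$\mathcal E_H[q]=-k_pq-k_d\xi-\Phi(q)\bar\eta,\qquad \dot{\bar\eta}=S\bar\eta+\Phi(q)^{\mathsf T}\xi .$$
The function $V=\frac12\xi^{\mathsf T}H\xi+\frac12k_p\|q\|^2+\frac12\|\bar\eta\|^2$ is positive definite and proper, and $\dot V=-k_d\|\xi\|^2$.

On a solution with $\xi\equiv0$, the position is constant and $k_pq=-\Phi(q)e^{St}\bar\eta(0)$. The right side has zero time average by C2, so $q=0$. Then $\bar\eta=0$ by C3. LaSalle's theorem gives global asymptotic stability.

The linearization at the origin is the same system with the constant matrices $H(0)$ and $\Phi(0)$. It is therefore asymptotically stable too, which gives local exponential stability. ∎

## 4. Velocity-free control

### 4.1. Sufficiency

Under C1, the substitution $\eta=\zeta+\psi(q)$ removes the velocity from the internal model. Filtering the position to obtain damping gives
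$$\begin{aligned}
\dot\zeta&=S\big(\zeta+\psi(q)\big),\qquad \dot\chi=-h(\chi+hq),\\
u&=g(q)-k_pq-k_d(\chi+hq)-\Phi(q)\big(\zeta+\psi(q)\big).
\end{aligned} \tag{9}$$
The disturbances of Wu et al. (2025) correspond, in their notation, to $S=\operatorname{diag}(A_1,A_2)$ and $\psi=\operatorname{col}(B_1q,B_2e)$. Their internal model state is $-S^{-1}\zeta$. Thus (9) is their controller with the spring $k_pJ^{\mathsf T}e$ replaced by $k_pq$.

**Proposition 4.1.** *Under Assumption 2.1 and C1–C3, the controller (9), with any $k_p,k_d,h>0$, achieves R1 and R2 for all inertia matrices.*

*Proof.* Put $\bar\eta=\zeta+\psi(q)-w$ and $\hat\xi=\chi+hq$, so that $\dot{\hat\xi}=-h\hat\xi+h\xi$. The function $V+\frac{k_d}{2h}\|\hat\xi\|^2$ has derivative $-k_d\|\hat\xi\|^2$. Since $\hat\xi\equiv0$ implies $\xi\equiv0$, the rest of the proof of Proposition 3.1 applies. ∎

### 4.2. Construction of guided cycles

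Associate with (6) the functions
$$P(t,z,q)=\int_0^1a(t,z,\tau q)^{\mathsf T}q\,d\tau,\qquad
\Pi=-\frac{\partial P}{\partial t}-\frac{\partial P}{\partial z}F . \tag{10}$$
Suppose the arm jumps radially from $0$ to a point, waits there, and jumps back. The work done by $a$ is then the integral of $\Pi$ over the waiting time.

The next lemma turns such idealized motions into guided cycles. Its data are as follows.

- A family $(M_s,a_s,F_s)$, smooth in $s\in[-1,1]$ and in its other arguments, and $T$-periodic in $t$. The functions (10) are denoted by $P_s$ and $\Pi_s$.
- Parameters $\theta=(z_0,s)\in\Theta=\{\|z_0\|\le\rho\}\times[-1,1]$, where $\rho>0$.
- Inputs $r_\theta:[0,T]\to Q$. For some finite partition of $[0,T]$ independent of $\theta$, they extend to each closed subinterval as a continuous $Q$-valued function of $(\theta,t)$.
- The solutions $z_\theta$ of $\dot z=F_s(t,z,r_\theta)$, $z(0)=z_0$, which are assumed to exist in $Z$ on $[0,T]$.
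- A time $t_*\in[0,T)$ and a piecewise smooth loop $\ell$ in $Q$, based at $0$ and possibly constant.

Define
$$W(\theta)=\int_0^T\Pi_s(t,z_\theta,r_\theta)\,dt+\oint_\ell a_s\big(t_*,z_\theta(t_*),q\big)^{\mathsf T}dq. \tag{11}$$

**Lemma 4.1.** *Suppose that $\|z_\theta(T)\|<\rho$ on $\Theta$, and that $sW(\theta)>0$ whenever $s=\pm1$. Then $(M_s,a_s,F_s)$ has a guided cycle for some $s$.*

The proof is in the Appendix. We obtain suitable inputs from the stability of the nominal loop.

**Assumption 4.1.** For $H=H_0$, the origin is a locally exponentially stable equilibrium of (6).

Let $\mathcal B$ be the open set of $(t,q,\xi,z)$ from which the nominal solution stays in the domain and tends to the origin. A *probe* is a piecewise continuous input $r:[0,t_*]\to Q$, with $t_*\ge0$, for which the solution of
$$\dot z=F(t,z,r),\qquad z(0)=0,$$
exists on $[0,t_*]$. A *release* of the probe is a pair $(q_*,\xi_*)$ with $(t_*,q_*,\xi_*,z(t_*))\in\mathcal B$.

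Take a probe and releases $(q_*,\xi_*(s))$ that depend continuously on $s$. For small $z_0$, define $(r_\theta,z_\theta)$ in two stages. On $[0,t_*)$, apply $r$ from $z(0)=z_0$. Afterwards, take the $(q,z)$ components of the nominal solution of (6) from $(q_*,\xi_*(s),z_\theta(t_*))$.

Convergence is uniformly exponential on compact subsets of $\mathcal B$. Hence $\|r_\theta(t)\|+\|z_\theta(t)\|\le ce^{-\lambda t}$ for some $c,\lambda>0$, all $s$, and all small $z_0$. This has two consequences.

- **F1.** For each small $\rho$, we have $\|z_\theta(T)\|<\rho$ on $\Theta$ for all large $T$.
- **F2.** Let $a_s$ be any smooth family of forces with the same period as (6), and let $F_s=F$. Put
$$W_\infty(s)=\int_0^\infty\Pi_s\big(t,z_{(0,s)},r_{(0,s)}\big)\,dt .$$
If $W_\infty(-1)<0<W_\infty(1)$, then $(H_0,a_s,F)$ has a guided cycle for some $s$.

To prove F2, note that $\Pi_s(t,z,0)=0$, so the integrand in (11) decays exponentially, uniformly in $\theta$. For a constant loop, $W(\theta)-W_\infty(s)$ therefore tends to zero uniformly as $\rho\to0$ and $T\to\infty$. Choose $\rho$ small and then $T$ a large multiple of the period, and apply Lemma 4.1.

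**Lemma 4.2.** *Let Assumption 4.1 hold, and let $b(t,q)$ be a smooth force with the same period as (6). Suppose that (6), with $a+b$ in place of $a$, is oscillation-free. Then, for every probe that has a release, the field*
$$k(q)=a\big(t_*,z(t_*),q\big)+b(t_*,q)$$
*is a gradient on $Q$.*

*Proof.* Suppose not. Since $Q$ is convex, there are indices $i,j$ and a ball in $Q$, with centre $\bar q$ and radius $3\varrho$, on which $\partial k_j/\partial q_i-\partial k_i/\partial q_j>0$. For $0<\tau<3\varrho$, let $\ell_\tau$ be the positively oriented circle of radius $\tau$ about $\bar q$ parallel to the $(q_i,q_j)$-plane. By Stokes' theorem, the circulation $\kappa(\tau)$ of $k$ around $\ell_\tau$ is positive and strictly increasing.

Let $\phi_s$ be the flow of $\beta(\|q-\bar q\|)(q-\bar q)$, where $\beta\ge0$ is smooth, supported in $(\varrho/2,2\varrho)$, and positive at $\varrho$. This flow fixes $\ell_{2\varrho}$ and maps $\ell_\varrho$ to $\ell_{\varrho(s)}$, with $\varrho(-1)<\varrho(1)$. Choose positive integers $N_1,N_2$ with
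$$N_1\kappa(\varrho(-1))<N_2\kappa(2\varrho)<N_1\kappa(\varrho(1)).$$
Let $\ell$ run $N_1$ times around $\ell_\varrho$ and $N_2$ times backwards around $\ell_{2\varrho}$. Join the circles to $0$ by segments traversed in both directions. For $s=\pm1$, the circulation of $k$ around $\phi_s(\ell)$ then has the sign of $s$.

Let $(M_s,a_s,F_s)$ be $(H_0,a+b,F)$ written in the coordinates $\phi_s^{-1}(q)$. Use the inputs $\phi_s^{-1}(r_\theta)$, where $r_\theta$ comes from the probe and one fixed release. The trajectories $z_\theta$ are not affected by this change of coordinates.

For small $\rho$, the loop term in (11) has the sign of $s$ at $s=\pm1$, uniformly in $z_0$. Fix such a $\rho$, and fix $T$ by F1. Then repeat $\ell$ so many times that the loop term dominates the first term of (11) at $s=\pm1$. Lemma 4.1 yields a guided cycle. Its image under $\phi_s$ is a guided cycle of $(H_0,a+b,F)$, contrary to Proposition 2.1. ∎

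### 4.3. Necessity of passivity and of the internal model

**Theorem 4.1.** *Let (6) be oscillation-free and satisfy Assumption 4.1. Let $r$ be a continuous, piecewise $C^1$ probe with $r(0)=0$, such that $(t,r(t),0,z(t))\in\mathcal B$ on $[0,t_*]$. Then*
$$\int_0^{t_*}a\big(t,z(t),r(t)\big)^{\mathsf T}\dot r(t)\,dt\le0. \tag{12}$$

*Proof.* Let $E(t)$ be the integral up to time $t$, and suppose that $E(t_*)>0$. Since $\mathcal B$ is open, there is $\varepsilon>0$ such that $(t,r(t),\xi,z(t))\in\mathcal B$ whenever $t\in[0,t_*]$ and $\frac12\xi^{\mathsf T}H_0(r(t))\xi\le2\varepsilon$. Shorten the probe so that $0<E(t_*)\le\varepsilon$.

Put $q_*=r(t_*)$, and choose $\bar\xi$ with $\frac12\bar\xi^{\mathsf T}H_0(q_*)\bar\xi=2E(t_*)$. Use the releases $\xi_*(s)=\frac12(1-s)\bar\xi$, and take $a_s=a$.

Let $\theta=(0,s)$. Every initial segment of $r_\theta$ is a probe that has a release. Lemma 4.2 with $b=0$ therefore gives $\nabla_qP=a$ at $(t,z_\theta(t),q)$ for all $t\ge0$ and $q\in Q$. Consequently
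$$\frac{d}{dt}P(t,z_\theta,r_\theta)=a^{\mathsf T}\dot r_\theta-\Pi .$$
The input $r_\theta$ is continuous, and $P$ vanishes at $t=0$ and as $t\to\infty$. Using (2) after the release, we obtain
$$W_\infty(s)=\int_0^\infty a^{\mathsf T}\dot r_\theta\,dt=E(t_*)-\tfrac12\xi_*(s)^{\mathsf T}H_0(q_*)\xi_*(s).$$
Thus $W_\infty(\pm1)=\pm E(t_*)$. By F2 there is a guided cycle, contrary to Proposition 2.1. ∎

For a solution of Q2 with $w=0$, the set $\mathcal B$ is the whole space and $a=u-g$. Inequality (12) then says that the controller, started at rest, is passive from $\dot q$ to $g-u$.

**Theorem 4.2.** *Let Assumption 2.1 hold, and let (5) be smooth on $Z\times Q$. Suppose that the origin is locally exponentially stable for $H=H_0$ and $w=0$. Suppose also that the closed loop is oscillation-free for every periodic solution $w$ of (3). Let $Z_0$ be the open set of $z$ such that $(0,0,z)$ is attracted to the origin in the undisturbed nominal loop. Then:*

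*(i) $\Phi^{\mathsf T}=\partial\psi/\partial q$ on $Q$ for a smooth $\psi$ with $\psi(0)=0$.*

*(ii) There is a $C^1$ map $\Lambda:Z_0\to\mathbb R^p$ such that, for every probe $r$, the solution of*
$$\dot\zeta=S\big(\zeta+\psi(r)\big),\qquad\zeta(0)=0,$$
*satisfies $\zeta(t)=\Lambda(z(t))$ whenever $z(t)\in Z_0$. In particular,*
$$\frac{\partial\Lambda}{\partial z}(0)\,F(0,q)=S\psi(q)\qquad\text{for all }q\in Q. \tag{13}$$

*(iii) If $\Phi(0)e^{St}w\equiv0$, then $\Phi(q)e^{St}Sw=0$ for all $q\in Q$ and all $t$.*

*Proof.* We apply Section 4.2 with $a=G$. The subspaces $\ker(S^2+\omega^2I)$, $\omega\ge0$, span $\mathbb R^p$. For $w$ in one of them, the force $b_w(t,q)=\Phi(q)e^{St}w$ is periodic.

(i) Apply Lemma 4.2 with $t_*=0$ and the release $(0,0)$, first with $b=0$ and then with $b=b_w$. Both $G(0,\cdot)$ and $G(0,\cdot)+\Phi(\cdot)w$ are gradients. Hence so is $\Phi(\cdot)w$, and (i) follows by linearity.

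(ii) Take a probe with $z(t_*)\in Z_0$, and use the release $(0,0)$. Continue to write $r$ for the resulting input on $[0,\infty)$ with $z_0=0$.

For $a_s=G+b_{sw}$, the disturbance contributes $s(e^{St}w)^{\mathsf T}\psi(q)$ to $P_s$. Since $S$ is skew-symmetric,
$$W_\infty(s)=W_\infty(0)+s\,w^{\mathsf T}Y,\qquad Y=\int_0^\infty e^{-St}S\psi(r(t))\,dt .$$
Neither $W_\infty(0)$ nor $Y$ depends on $w$. If $w^{\mathsf T}Y\ne0$, rescale $w$ so that $w^{\mathsf T}Y>|W_\infty(0)|$. Then F2 gives a guided cycle for some disturbance $e^{St}sw$, which is impossible. Hence $Y=0$.

Let $q(\tau;z)$ be the position in the undisturbed nominal loop started at $(0,0,z)$, and define
$$\Lambda(z)=-\int_0^\infty e^{-S\tau}S\psi\big(q(\tau;z)\big)\,d\tau. \tag{14}$$
Both $q$ and $\partial q/\partial z$ decay exponentially, locally uniformly on $Z_0$, so $\Lambda$ is $C^1$. Splitting $Y$ at $t_*$ gives
$$0=e^{St_*}Y=\zeta(t_*)-\Lambda(z(t_*)).$$
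Initial segments of probes are probes, so the identity holds at every time at which $z\in Z_0$. Differentiating it at $t=0$ for a constant probe $r\equiv q$ gives (13).

(iii) If $\Phi(0)e^{St}w\equiv0$, then $w^{\mathsf T}e^{-S\tau}S\Phi(0)^{\mathsf T}\equiv0$. Differentiating (14) at $z=0$ shows that $w^{\mathsf T}\frac{\partial\Lambda}{\partial z}(0)=0$. By (13), $w^{\mathsf T}S\psi\equiv0$, and hence $\Phi(q)Sw=0$ on $Q$. The same argument applies to $e^{St}w$ in place of $w$. ∎

### 4.4. Main result

**Theorem 4.3.** *Let $n\ge2$ and let Assumption 2.1 hold. For any nominal inertia $H_0$, any $\alpha\in(0,1)$ and any $\delta>0$, the following are equivalent.*

*(a) Problem Q2 is solvable for the class $\mathcal H$ in (4).*

*(b) Conditions C1, C2 and C3 hold.*

*(c) One velocity-free controller achieves R1 and R2 for all inertia matrices.*

*When these statements hold, (9) is such a controller for all positive gains.*

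*Proof.* Proposition 4.1 shows that (b) implies (c), and (c) clearly implies (a). Assume (a). Theorem 4.2 applies with $Q=\mathbb R^n$ and gives C1.

To prove C2, let $Sw=0$ and $\bar q\in\mathbb R^n$. Starting with $z=0$, move from $0$ to $\bar q$ along a segment, in a time short enough for $z$ to exist. Let $\bar z$ be the final controller state and $\bar E$ the work done by $G$.

Continue with the closed-loop motion from $(\bar q,0,\bar z)$, for $H=H_0$ and the constant exosystem state $\kappa w$, where $\kappa\in\mathbb R$. On this second part, (2) gives
$$\tfrac12\xi^{\mathsf T}H_0(q)\xi=\int G^{\mathsf T}\xi\,dt+\kappa w^{\mathsf T}\big(\psi(q)-\psi(\bar q)\big).$$
By R2, the integral tends to $\kappa w^{\mathsf T}\psi(\bar q)$.

The controller sees only $q$, so every initial segment of the combined path is a probe for the undisturbed loop. By R1 and Theorem 4.1,
$$\bar E+\kappa w^{\mathsf T}\psi(\bar q)\le0\qquad\text{for all }\kappa\in\mathbb R .$$
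Hence $w^{\mathsf T}\psi(\bar q)=0$. Since $\bar q$ is arbitrary, $\Phi(q)w\equiv0$, and Assumption 2.1 gives $w=0$.

Finally, suppose that $\Phi(0)e^{St}w\equiv0$. Theorem 4.2(iii) and Assumption 2.1 give $Sw=0$, so $w=0$ by C2. This is C3. ∎

**Remark 4.1.** Global stability and convergence of $q$ were used only to prove C2. If $S$ is assumed nonsingular, as in Wu et al. (2025), then C1 and C3 already follow from local exponential stability and $\xi(t)\to0$ along all solutions. This covers task-space controllers with several equilibria.

The sets $Z$ and $Q$ in Theorem 4.2 may also be small. For real-analytic $\Phi$, condition C1 is therefore necessary even for controllers with barrier singularities away from the equilibrium.

**Remark 4.2.** The oscillations constructed here are fast and need not be stable. Their inertia matrices need not arise from changing the link parameters of the nominal arm. The results do not exclude semiglobal designs, or designs that use a known Coriolis bound.

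In fact, Theorem 4.1 fails for $\alpha=1$. Take $H_0=I$, unit balls $Z$ and $Q$, and a stabilizing linear PID law with filtered derivative. A small displacement, held for a long time and then reversed, violates (12). Now let $\Delta$ and its derivative be bounded by $\delta$, so that
$$\ddot q=G+O(\delta)\big(\|G\|+\|\xi\|^2\big).$$
For small $\delta$, Landau's inequality $\sup\|\xi\|^2\le4\sup\|q\|\sup\|\ddot q\|$ bounds $\xi$ uniformly on periodic solutions in the domain. On these solutions the perturbation is thus $O(\delta)\|(q,\xi,z)\|$. A quadratic Lyapunov function for the nominal loop then shows that they are zero.

### 4.5. Uncertain frequencies

Adaptive internal models are usually not exponentially stable at $w=0$, since nothing excites the adaptation there. We therefore drop R1 and ask for exponential stability only in the presence of the disturbance. Let
$$d=D(\omega t,q), \tag{15}$$
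where $D$ is smooth and $2\pi$-periodic in its first argument, and $D(\cdot,0)$ is not constant. The designer may know $D$ exactly.

**Theorem 4.4.** *Let $n\ge2$, let $\Omega\subset(0,\infty)$ be an open interval, and let $\omega_0\in\Omega$. No controller (5) has both of the following properties for the disturbance (15).*

*(i) For $H=H_0$ and $\omega=\omega_0$, the closed loop has a locally exponentially stable $2\pi/\omega_0$-periodic solution.*

*(ii) For all $H\in\mathcal H$ and $\omega\in\Omega$, every solution satisfies $(q(t),\xi(t))\to0$.*

*Proof.* Suppose that both hold. By (ii), the periodic solution is $(0,0,\bar z(\omega_0t))$ for a $2\pi$-periodic function $\bar z$, and
$$G(\bar z(\vartheta),0)=-D(\vartheta,0)\qquad\text{for all }\vartheta. \tag{16}$$
In the variable $z-\bar z(\omega_0t)$, the loop with frequency $\omega_0$ has the form (6), with force $a=G(z,q)+D(\omega_0t,q)$. It is oscillation-free and satisfies Assumption 4.1. Its set $\mathcal B$ contains, at all times, a ball of some radius $\rho>0$ about the origin.

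Let $\omega=\omega_0+\varepsilon$ with $\varepsilon>0$ small, and let $H=H_0$. In the time variable $\vartheta=\omega t$, the closed loop is $2\pi$-periodic and depends smoothly on $\varepsilon$. The exponentially stable periodic solution therefore persists, moves by $O(\varepsilon)$, and remains exponentially stable with uniform constants. By (ii), its $q$ and $\xi$ components vanish. Hence the solution from $(0,0,\bar z(0))$ satisfies
$$\|q(t)\|+\|\xi(t)\|\le c\,\varepsilon e^{-\lambda t},\qquad \|z(t)-\bar z(\omega t)\|\le c\,\varepsilon, \tag{17}$$
with $c,\lambda>0$ independent of $\varepsilon$.

Use this $q$ as a probe for the loop with frequency $\omega_0$. The controller state is the same $z(t)$. By (17), the work done by $a$ is $O(\varepsilon)$, uniformly in time.

Choose $\vartheta_0$ with $\frac{\partial D}{\partial\vartheta}(\vartheta_0,0)\ne0$. Then choose $\varphi>0$ so small that $\varphi\sup\|\bar z'\|\le\rho/2$ and
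$$b=D(\vartheta_0,0)-D(\vartheta_0+\varphi,0)\ne0 .$$
Let $t_\varepsilon$ be the last time in $[0,\varphi/\varepsilon]$ at which $\omega_0t\equiv\vartheta_0$ modulo $2\pi$. Up to this time, $\|z(t)-\bar z(\omega_0t)\|\le\rho/2+c\varepsilon$. As $\varepsilon\to0$ we have $\varepsilon t_\varepsilon\to\varphi$. By (16) and (17), the force $a$ at time $t_\varepsilon$ therefore tends to $b$.

From $t_\varepsilon$, continue the probe with constant velocity $b$ for a time $\tau>0$. Choose $\tau$ small and independent of $\varepsilon$. For all small $\varepsilon$, the probe then satisfies the hypothesis of Theorem 4.1, and $a^{\mathsf T}b\ge\frac12\|b\|^2$ on its last part. The total work is at least $\frac12\tau\|b\|^2-O(\varepsilon)$, which is positive for small $\varepsilon$. This contradicts (12). ∎

Theorem 4.4 does not cover controllers with a neutrally stable state, such as an adaptive gain that can only increase.

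## 5. Examples

We apply the conditions to the two-link planar arm used by Wu et al. (2025), and to one spatial mechanism. In unshifted joint angles, the planar arm has
$$f(q)=\big[\,l_1\cos q_1+l_2\cos(q_1+q_2),\ \ l_1\sin q_1+l_2\sin(q_1+q_2)\,\big]^{\mathsf T}.$$
Assume $\sin q_{d2}\ne0$, so that $J(q_d)$ is invertible. Below, $w_1$ is a sinusoid of known nonzero frequency.

**1) Joint torques and base-frame forces at different frequencies.** For $d=d_1+J^{\mathsf T}(q)d_2$ with nonzero frequencies, C1 and C2 hold. Condition C3 follows from Lemma 3.1 of Wu et al. (2025), so Q2 is solvable.

The steady-state torque is a sum of sinusoids, which an internal model driven by $q$ alone can generate. Nevertheless, (13) shows that no controller whose state equation is linear in $(z,q)$ solves Q2, because $\psi$ is not linear. The kinematics must enter the controller dynamics, as they do in the second internal model of that paper.

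**2) A shared frequency.** Let $d_1$ and $d_2$ be arbitrary sinusoids of one frequency. The choice $d_1=-J^{\mathsf T}(q_d)d_2\not\equiv0$ gives a disturbance that vanishes at $q_d$ but not everywhere. Thus C3 fails. Controller (9) then has undamped internal modes, and by Theorem 4.3 no redesign achieves both R1 and R2.

**3) A reciprocating tool.** A force $w_1$ along the second link gives
$$d=J^{\mathsf T}(q)\begin{bmatrix}\cos(q_1+q_2)\\ \sin(q_1+q_2)\end{bmatrix}w_1=\begin{bmatrix}l_1\sin q_2\\0\end{bmatrix}w_1 .$$
Conditions C2 and C3 hold, but this field is not a gradient. Hence Q1 is solvable and Q2 is not.

**4) A spatial moment.** Consider a pan–tilt mechanism with joint axes $(0,0,1)$ and $(-\sin q_1,\cos q_1,0)$. A moment $w_1(1,0,0)$ gives $d=[0,-\sin q_1]^{\mathsf T}w_1$. If $\sin q_{d1}\ne0$, then again Q1 is solvable and Q2 is not.

**5) An unknown constant load.** Here C2 fails, so Q2 has no solution, whatever linear or nonlinear integral action is used.

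## 6. Conclusions

For frictionless manipulators with at least two joints and the inertia uncertainty (4), internally stable global regulation by smooth position feedback is possible exactly under C1–C3. Passivity and the position-driven internal model are present in every solution. Knowing the inertia to an arbitrarily small uniform error does not enlarge the class of disturbances that can be rejected, whereas measuring the velocity does. An uncertain frequency is incompatible with an exponentially stable periodic steady state.

We have not determined whether C2 and C3 are necessary for Q1. Nor have we characterized solvability when a Coriolis bound, or a positive lower bound on viscous friction, is known. The fast guided motions used here are not available in those settings.

## Appendix: Proof of Lemma 4.1

We approximate $z_\theta$ and $W$ three times. Each approximation is uniform in the parameters and close enough to preserve the strict inequalities in the lemma.

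All curves will lie in a compact ball in $Q$, centred at $0$, whose interior contains $\ell$ and the values of the $r_\theta$. All controller trajectories will stay close to the $z_\theta$. We may therefore multiply $a_s$ and $F_s$ by a cut-off function of $z$ that equals one near these trajectories. The data are then defined for all $z$ and are bounded together with their derivatives.

**Step 1: finitely many waiting points.** On the closure of the set of values of the $r_\theta$, take a finite continuous partition of unity $\{\lambda_j\}$ with small supports. Choose a point $c_j$ in each support. Take a fine partition of $[0,T]$ whose nodes include $t_*$ and the jump times. On each subinterval $I$, with midpoint $t_I$, hold $c_1,c_2,\dots$ in turn for the times $|I|\lambda_j(r_\theta(t_I))$.

Only points close to $r_\theta(t_I)$ receive positive time. The new input is thus uniformly close to $r_\theta$, except at the switching times. By Gronwall's inequality, its trajectory $\hat z_\theta$ and the corresponding value $\hat W$ of (11) are close to $z_\theta$ and $W$.

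The new input takes values $b_1,\dots,b_N$, independent of $\theta$, on consecutive intervals $[t_{i-1},t_i]$. Their lengths $\tau_i(\theta)\ge0$ are continuous in $\theta$. We have $t_0=0$, $t_N=T$, and $t_m=t_*$ for a fixed index $m$. On the $i$th interval, $\Pi_s=-\frac{d}{dt}P_s(t,\hat z_\theta,b_i)$. Therefore
$$\hat W(\theta)=\sum_{i=0}^N\int_{\gamma_i}a_s\big(t_i,\hat z_\theta(t_i),q\big)^{\mathsf T}dq. \tag{A.1}$$
Here $b_0=b_{N+1}=0$, the path $\gamma_i$ runs along segments from $b_i$ to $0$ and then to $b_{i+1}$, and $\ell$ is inserted in $\gamma_m$ at $0$.

**Step 2: a fixed rail.** Smooth closed curves are dense in $W^{1,1}$. For $n\ge2$, rails form a $C^1$-open and dense subset of the smooth closed curves, by the general position theorem for immersions (Golubitsky and Guillemin, 1973, Chapters II and III). Approximate the closed path $\gamma_0\gamma_1\cdots\gamma_N$ in $W^{1,1}$ by a rail.

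Move the division points slightly along this rail, so that $b_1,\dots,b_N$ and the starting point are distinct and are not double points. By a further $C^1$-small change, make the rail straight near each $b_i$.

Keep the times $\tau_i(\theta)$. Redefine $\hat z_\theta$ using the new $b_i$, and define $\hat W$ by (A.1) using the new arcs. Line integrals are continuous under $W^{1,1}$ convergence, so both change arbitrarily little.

**Step 3: corrugations.** For small $\varepsilon>0$, the balls of radius $2\varepsilon$ about $b_1,\dots,b_N$ are disjoint and avoid the starting point. Each meets the rail in one diameter. In the $i$th ball, take Cartesian coordinates $y$ centred at $b_i$, with the rail running along the $y_1$-axis in the positive direction.

Let $\beta\ge0$ be smooth, nonzero and supported in $(-\varepsilon,\varepsilon)$. For a large number $v$, replace the part $|y_1|\le\varepsilon$ of the diameter by the planar graph
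$$y_2=\frac{k_i(\theta)}{v}\,\beta(y_1)\sin(v^2y_1),\qquad
k_i(\theta)=\frac{\tau_i(\theta)}{\frac2\pi\int\beta(y_1)\,m_s(y_1)\,dy_1}.$$
Here $m_s(y_1)$ is the $M_s$-length of the second coordinate vector at $(y_1,0,\dots,0)$. For large $v$ we have $|y_2|\le\varepsilon$. The result is a rail $\gamma_\theta$ that depends continuously on $\theta$, together with its derivatives.

In what follows, the constants in $O(\cdot)$ do not depend on $\varepsilon$, $v$ or the parameters. The symbol $o(\cdot)$ refers to $v\to\infty$ with $\varepsilon$ fixed, uniformly in the parameters.

The mean of $|\cos|$ is $2/\pi$, so the $M_s$-length of the $i$th corrugation is
$$v\,k_i\int\beta\,m_s\,|\cos(v^2y_1)|\,dy_1+o(v)=v\tau_i(\theta)+o(v).$$
The remaining arcs have bounded length. Thus the total length is $L_\theta=vT+o(v)$.

Parametrize $\gamma_\theta$ periodically by $M_s$-arclength $\sigma$, measured from the starting point. For a further parameter $\mu\in[-1,1]$, consider
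$$\begin{aligned}
&\ddot\sigma=a_s\big(t,z,\gamma_\theta(\sigma)\big)^{\mathsf T}\gamma_\theta'(\sigma),\qquad \dot z=F_s\big(t,z,\gamma_\theta(\sigma)\big),\\
&\sigma(0)=0,\qquad \dot\sigma(0)=\frac{L_\theta+\mu v^{-1/2}}{T},\qquad z(0)=z_0 .
\end{aligned} \tag{A.2}$$
The solution exists on $[0,T]$ and depends continuously on $(\theta,\mu)$. The motion $q=\gamma_\theta(\sigma)$ has kinetic energy $\frac12\dot\sigma^2$, so it satisfies (7).

We claim that the work done during a forward passage over any part of a corrugation is $O(\varepsilon)$. Let $a^1,a^2$ be the first two components of $a_s$ in the plane of the corrugation, and put
$$A(t,z,y_1,y_2)=\int_0^{y_2}a^2(t,z,y_1,y')\,dy' .$$
Along the motion,
$$a_s^{\mathsf T}\dot q=\frac{dA}{dt}-\frac{\partial A}{\partial t}-\frac{\partial A}{\partial z}F_s+\Big(a^1-\frac{\partial A}{\partial y_1}\Big)\dot y_1 .$$
The function $A$ and the three displayed partial derivatives are $O(\varepsilon)$. The passage lasts at most $T$. Since $y_1$ is monotone, $\int|\dot y_1|\,dt\le2\varepsilon$. This proves the claim.

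While $v/2\le\dot\sigma\le3v/2$, the motion covers less than two laps in $[0,T]$. By the claim the work is then $O(1)$, so
$$\dot\sigma(t)=\dot\sigma(0)+O(1/v).$$
Since $\dot\sigma(0)=v+o(v)$, this estimate holds on all of $[0,T]$ for large $v$. In particular,
$$\sigma(T)-L_\theta=\mu v^{-1/2}+O(1/v). \tag{A.3}$$

The motion therefore enters and leaves the $i$th corrugation at the times $t_{i-1}+o(1)$ and $t_i+o(1)$. In between, it stays within $2\varepsilon$ of $b_i$. Gronwall's inequality gives
$$\sup_{[0,T]}\|z-\hat z_\theta\|=O(\varepsilon)+o(1).$$
Each $\gamma_i$, apart from end pieces of length $O(\varepsilon)+o(1)$, is traversed at times $t_i+o(1)$. By (A.3), the motion differs from one lap by a length $o(1)$. Together with the claim and (A.1), this shows that the total work is
$$\widetilde W=\tfrac12\dot\sigma(T)^2-\tfrac12\dot\sigma(0)^2=\hat W(\theta)+O(\varepsilon)+o(1).$$

**Step 4: closing the motion.** Fix $\varepsilon$ small and then $v$ large. On $\Theta\times[-1,1]$ we then have $\|z(T)\|<\rho$. Moreover, $s\widetilde W>0$ for $s=\pm1$, and $\mu(\sigma(T)-L_\theta)>0$ for $\mu=\pm1$ by (A.3).

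Let $\operatorname{sat}$ be the projection onto $[-1,1]$. By Brouwer's theorem, the map
$$(z_0,s,\mu)\mapsto\Big(z(T),\ \operatorname{sat}(s-\widetilde W),\ \operatorname{sat}\big(\mu-\sigma(T)+L_\theta\big)\Big)$$
has a fixed point. The sign conditions exclude $s=\pm1$ and $\mu=\pm1$. At the fixed point, therefore,
$$z(T)=z(0),\qquad \sigma(T)=L_\theta,\qquad \widetilde W=0 .$$
Since $\dot\sigma>0$, the last equality gives $\dot\sigma(T)=\dot\sigma(0)$.

The equations in (A.2) are smooth, $T$-periodic in $t$, and $L_\theta$-periodic in $\sigma$. Hence $(\gamma_\theta(\sigma),z)$ extends to a smooth $T$-periodic pair that runs once around the rail in each period. This is the required guided cycle. ∎

## References

Astolfi, A., Ortega, R., and Venkatraman, A. (2010). A globally exponentially convergent immersion and invariance speed observer for mechanical systems with non-holonomic constraints. *Automatica*, 46, 182–189.

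Berghuis, H., and Nijmeijer, H. (1993). Global regulation of robots using only position measurements. *Systems & Control Letters*, 21, 289–293.

Bolotin, V. V. (1963). *Nonconservative Problems of the Theory of Elastic Stability*. Pergamon.

Colgate, J. E., and Hogan, N. (1988). Robust control of dynamically interacting systems. *International Journal of Control*, 48, 65–88.

Francis, B. A., and Wonham, W. M. (1976). The internal model principle of control theory. *Automatica*, 12, 457–465.

Golubitsky, M., and Guillemin, V. (1973). *Stable Mappings and Their Singularities*. Springer.

He, C., and Huang, J. (2026). A canonical internal model for disturbance rejection for a class of nonlinear systems subject to trigonometric-polynomial disturbances. arXiv:2601.09471.

Isidori, A., and Byrnes, C. I. (1990). Output regulation of nonlinear systems. *IEEE Transactions on Automatic Control*, 35, 131–140.

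Jayawardhana, B., and Weiss, G. (2008). Tracking and disturbance rejection for fully actuated mechanical systems. *Automatica*, 44, 2863–2868.

Kelly, R. (1993). A simple set-point robot controller by using only position measurements. *Proceedings of the 12th IFAC World Congress*.

Khong, S. Z., and van der Schaft, A. (2018). On the converse of the passivity and small-gain theorems for input–output maps. *Automatica*, 97, 58–63.

Khong, S. Z., Zhao, D., and Lanzon, A. (2023). Converse negative imaginary theorems. arXiv:2306.02016.

Kuiper, N. H. (1955). On $C^1$-isometric imbeddings I. *Indagationes Mathematicae*, 17, 545–556.

Lu, M., Liu, L., and Feng, G. (2019). Adaptive tracking control of uncertain Euler–Lagrange systems subject to external disturbances. *Automatica*, 104, 207–219.

Nash, J. (1954). $C^1$ isometric imbeddings. *Annals of Mathematics*, 60, 383–396.

Sontag, E. D. (2003). Adaptation and regulation with signal detection implies internal model. *Systems & Control Letters*, 50, 119–126.

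Stramigioli, S. (2015). Energy-aware robotics. In *Mathematical Control Theory I*, Lecture Notes in Control and Information Sciences 461, 37–50. Springer.

Takegaki, M., and Arimoto, S. (1981). A new feedback method for dynamic control of manipulators. *Journal of Dynamic Systems, Measurement, and Control*, 103, 119–125.

Wu, H., Jayawardhana, B., and Xu, D. (2025). Velocity-free task-space regulator for robot manipulators with external disturbances. arXiv:2503.02634.

Zhang, F., Dawson, D. M., de Queiroz, M. S., and Dixon, W. E. (2000). Global adaptive output feedback tracking control of robot manipulators. *IEEE Transactions on Automatic Control*, 45, 1203–1208.

Zhao, C., Zhu, J., and Guo, L. (2026). On global regulatability of robot manipulators by classical PID. arXiv:2609.01207.
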